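# A short proof of the dominance of the set covering bound for the 2-dimensional vector packing problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the 2-Dimensional Vector Packing Problem (2-DVPP), items with two weights each must be distributed among as few bins as possible, without exceeding either capacity of any bin. Caprara and Toth proved that the rounded-up value of the linear programming relaxation of the set covering model is never smaller than their combinatorial lower bounds $L_C$, $L_1$, $L_2$ and $L_H$. Their argument relies on the perfection of the compatibility graph and on the structure of optimal fractional edge covers. This note proves the same theorem, for all instances, by one elementary induction that constructs the required dual solution. The only fact used about linear programming is weak duality, and no result of graph theory is needed.

*Keywords:* Vector packing; Lower bounds; Set covering; Linear programming duality

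## 1. Introduction

An instance of the *2-Dimensional Vector Packing Problem* (2-DVPP) consists of a set $N:=\{1,\ldots,n\}$ of items, item $j$ having weights $w_j,v_j\in[0,1]$. A set $B\subseteq N$ *fits* into a bin if $\sum_{j\in B}w_j\le 1$ and $\sum_{j\in B}v_j\le 1$. The task is to partition $N$ into as few such sets as possible. The problem contains bin packing, and is therefore NP-hard.

Spieksma [9] based a branch-and-bound algorithm on two lower bounds: $L_C$, given by the total weights, and $L_1$, given by pairwise incompatible items. Caprara and Toth [2] added a matching bound $L_2$ and a bound $L_H$ that combines the previous three. They also considered the bound $L_B$ obtained from the Linear Programming (LP) relaxation of a set covering model in the style of Gilmore and Gomory [5]. Further bounds, based on dual-feasible functions, were later studied by Alves et al. [1].

The main theoretical result of [2], Theorem 5 there, is that $L_B$ dominates $L_H$, and hence $L_C$, $L_1$ and $L_2$. The proof in [2], which is the only earlier one known to us, starts from the fact that the fractional edge cover problem has a half-integer optimal solution whose fractional edges form disjoint odd cycles. These cycles are shortened to triangles by means of the theorem of Hammer and Mahadev [7] that the compatibility graph is perfect. Triangles joined by an edge are then cancelled, and a forbidden subgraph lemma shows that at most one triangle survives. That lemma and perfection are both used again to handle the sum of two bounds that defines $L_H$.

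We replace all of these steps by a single lemma. Its proof removes one bin, holding one or two items, and extends a dual solution for the remaining items so that its value grows by exactly 1.

Several ingredients come from earlier work. The rule for pairing two items, and inequality (5) below, are taken from the proof of Lemma 2 in [2]. There they justify a greedy matching algorithm, which Caprara and Toth relate to Spieksma's algorithm for $L_1$, and they play no part in the dominance proof. Such a pair is an analogue of a bisimplicial edge in the sense of Golumbic and Goss [6]; see Dragan [3] for greedy matching in nonbipartite graphs. Building a dual solution by retracing a greedy algorithm is also a classical technique, see Farber [4] and Hoffman et al. [8]. The dual solutions for $L_C$ and the final addition of two dual solutions are as in [2].

The contribution of this note is the induction itself. It works because the dual constraint for a compatible pair is imposed also on an item paired *with itself*, and because each step starts from the largest weight over *both* dimensions.

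For $S\subseteq N$, let $z(S)$ be the minimum number of bins needed for the items in $S$, with $z(\emptyset)=0$. For a vector $\pi$, let $\pi(S):=\sum_{j\in S}\pi_j$. For items $k$ and $l$, not necessarily distinct, write
$$k\sim l\quad\text{if}\quad w_k+w_l\le 1\ \text{ and }\ v_k+v_l\le 1 .$$
Two distinct items with $k\sim l$ are *compatible*. An item with $k\sim k$, that is, with $w_k,v_k\le 1/2$, is called *small*. Any two small items are compatible.

Section 2 recalls the set covering model. Section 3 defines the combinatorial bounds and proves the theorem.

## 2. Mathematical formulation

Let $\mathscr S$ be the family of inclusion maximal sets that fit into a bin. The bound $L_B$ is the rounded-up value of the LP
$$\min\Big\{\sum_{B\in\mathscr S}\sigma_B:\ \ \sum_{B\ni j}\sigma_B\ge 1\ \ (j\in N),\quad \sigma\ge 0\Big\}.\tag{1}$$

Call a vector $\pi\in\mathbb R^N$ *dual feasible* if $\pi\ge 0$ and $\pi(B)\le 1$ for every set $B$ that fits into a bin. A vector defined only on a subset of $N$ is tacitly extended by zeros. If $\pi$ is dual feasible and $\sigma$ is feasible for (1), then $\pi(N)\le\sum_B\sigma_B\,\pi(B)\le\sum_B\sigma_B$. Hence
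$$L_B\ge\lceil\pi(N)\rceil\quad\text{for every dual feasible }\pi.\tag{2}$$

## 3. Lower bounds

The following definitions are those of [2]. For $T\subseteq N$, let
$$L_C(T):=\max\{\lceil w(T)\rceil,\lceil v(T)\rceil\}.$$
For $d=1,2$, let $L_d(T):=z(S)$, where $S\subseteq T$ is selected so that no $d+1$ of its items fit into a bin. In [2] this set has maximum cardinality for $d=1$, and is a heuristically chosen inclusion maximal set for $d=2$. Our proof allows any fixed selection rule, including one that maximizes $z(S)$. We abbreviate
$$L_M(T):=\max\{L_C(T),L_1(T),L_2(T)\},$$
and omit the argument of a bound when it is $N$.

For $\alpha,\beta\in[0,1/2]$, let $L'(\alpha,\beta):=|N_1|+L_M(N_2)$, where
$$\begin{aligned}N_1&:=\{j\in N: w_j>1-\alpha\text{ and }v_j>1-\beta\},\\ N_2&:=\{j\in N\setminus N_1: w_j\ge\alpha\text{ or }v_j\ge\beta\},\end{aligned}\tag{3}$$
and let $L''(\alpha,\beta):=L_2(N_1)+L_M(N_2)$, where
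$$\begin{aligned}N_1&:=\{j\in N: w_j>1-\alpha\text{ or }v_j>1-\beta\},\\ N_2&:=\{j\in N\setminus N_1: w_j\ge\alpha\text{ and }v_j\ge\beta\}.\end{aligned}\tag{4}$$
The bound $L_H$ is the largest of all the values $L'(\alpha,\beta)$ and $L''(\alpha,\beta)$.

### 3.1. Computation of a dual solution

**Lemma 1.** *For every $S\subseteq N$ there is a vector $\pi\in\{0,\frac12,1\}^S$ such that*

(a) *$\pi_k+\pi_l\le 1$ for all $k,l\in S$ with $k\sim l$, the case $k=l$ included;*

(b) *$\lceil\pi(S)\rceil\ge z(S)$;*

(c) *$\pi$ is integer if $S$ contains no small item.*

**Proof.** We use induction on $|S|$. If all items of $S$ are small, which covers the case $S=\emptyset$, they can be packed two at a time into $\lceil |S|/2\rceil$ bins, and we set every entry of $\pi$ to $1/2$.

Otherwise, by the symmetry of the two dimensions, we may assume that the largest of the $2|S|$ weights in $S$ is $w_i$. Item $i$ is not small, so it does not belong to $C:=\{k\in S: k\sim i\}$. If $C=\emptyset$, it suffices to apply the induction hypothesis to $S\setminus\{i\}$, give $i$ its own bin, and set $\pi_i:=1$.

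Suppose that $C\neq\emptyset$, and choose $j\in C$ with $v_j$ maximum. For all $k\in C$ and $l\in S$,
$$l\sim j\ \Longrightarrow\ l\sim k,\tag{5}$$
because $w_l+w_k\le w_i+w_k\le 1$ and $v_l+v_k\le v_l+v_j\le 1$. Take the vector $\pi$ given by induction for $S':=S\setminus\{i,j\}$, and extend it by
$$\pi_j:=\max\{\pi_k: k\in C\setminus\{j\}\},\qquad \pi_i:=1-\pi_j,$$
where $\max\emptyset:=0$. The new entries lie in $\{0,\frac12,1\}$ and are integer if the old ones are, so (c) holds. Property (b) holds because $\pi(S)=\pi(S')+1$ and $z(S)\le z(S')+1$.

It remains to verify (a) for the pairs that contain $i$ or $j$. If $l\sim i$, then $l\in C$, so $\pi_l\le\pi_j=1-\pi_i$. Now let $l\sim j$ with $l\ne i$. There is nothing to prove if $\pi_j=0$, so assume that $\pi_j=\pi_k$ for some $k\in C\cap S'$. By (5), $l\sim k$.

- If $l\in S'$, then $\pi_j+\pi_l=\pi_k+\pi_l\le 1$ by induction.
- If $l=j$, then $k\sim j$, and (5) applied with $k$ in place of $l$ gives $k\sim k$. Hence $2\pi_j=2\pi_k\le 1$ by induction. □

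### 3.2. Dominance of the set covering bound

If no three items of $S$ fit into a bin, then the vector of Lemma 1 is dual feasible: its entries are at most 1, and (a) takes care of the pairs.

**Theorem 1** (Caprara and Toth [2]). *For every 2-DVPP instance, $L_B\ge L_H\ge\max\{L_C,L_1,L_2\}$.*

**Proof.** The second inequality holds because $L'(0,0)=L_M$. For the first, fix $\alpha,\beta\in[0,1/2]$ and let $N_1,N_2$ be given by (3) or (4). In case (3) we have $|N_1|=z(N_1)$, since $w_j>1/2$ for all $j\in N_1$. In case (4) we have $L_2(N_1)\le z(N_1)$. It is therefore enough to prove
$$L_B\ge z(N_1)+L_M(N_2).\tag{6}$$

No item of $N_1$ is small. Among any three of its items, two thus have weight above $1/2$ in the same dimension, so no three fit into a bin. Lemma 1 gives a dual feasible *integer* vector $\pi$, zero outside $N_1$, with $\pi(N_1)\ge z(N_1)$.

There is also a dual feasible vector $\rho$, zero outside $N_2$, with $\lceil\rho(N_2)\rceil\ge L_M(N_2)$. If $L_M(N_2)=L_C(N_2)$, take the restriction of $w$ or of $v$ to $N_2$. Otherwise $L_M(N_2)=z(S)$ for a set $S\subseteq N_2$ in which no three items fit into a bin, and we take the vector of Lemma 1 for $S$.

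By (3) or (4), no item of $N_1$ is compatible with an item of $N_2$. A set that fits into a bin thus meets at most one of $N_1$ and $N_2$, so $\pi+\rho$ is dual feasible. By (2) and the integrality of $\pi$,
$$L_B\ge\lceil\pi(N_1)+\rho(N_2)\rceil=\pi(N_1)+\lceil\rho(N_2)\rceil\ge z(N_1)+L_M(N_2).\qquad\square$$

We end with two remarks, neither of which is needed for the theorem.

First, Lemma 1 also gives the two intermediate results on packings obtained in the proof in [2].

- If no three items of $N$ fit into a bin, the value of (1) is at least $z(N)-1/2$, because $\pi(N)$ is a multiple of $1/2$.
- Let $N_1$ and $N_2$ be any disjoint item sets with no compatible pair between them. One of them, say $N_1$, contains no small item. The support of the vector of Lemma 1 for $N_1$ then consists of at least $z(N_1)$ pairwise incompatible items, which is Lemma 5 of [2]. The proof of (6) applies unchanged to such sets.

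Second, the theorem does not extend to three dimensions. Take the items $(\frac35,\frac25,\frac25)$, $(\frac25,\frac35,\frac25)$, $(\frac25,\frac25,\frac35)$ and three copies of $(\frac12,\frac12,\frac12)$. No three items fit into a bin, and the compatible pairs form two disjoint triangles, the graph that Lemma 4 of [2] excludes in two dimensions. Selecting $S=N$ gives $L_2=z(N)=4$, whereas $\sigma_B=1/2$ on each of the six pairs shows that $L_B\le 3$.
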